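# Pareto and Fréchet limit laws for extreme sample center-outward quantiles under power-law tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Center-outward quantiles are estimated by optimally matching a sample in $\mathbb R^d$, $d\ge2$, with a grid of $n_R$ spheres and $n_S$ rays. We find the limit laws of the outermost sample contours, for densities with a power tail of index $\alpha>1$ and for well-spread rays. If $n_S$ exceeds $n_R^{(d-1)/2}$ by a power, the normalised radii of the outermost contour have a Pareto limit across the rays. If $n_S$ is smaller by a power, the limit is Fréchet, with a scale on each ray set by the Voronoi cell of its direction. It follows that, at tail levels below $n^{-2/(d+1)}$ by a power, a sample contour is consistent on most rays if and only if its rank from the outside diverges and most Voronoi cells have asymptotically equal area. The proofs use a Liouville theorem for a layered transport problem.

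## 1 Introduction

A notion of multivariate quantile is useful in risk analysis only if its sample version can be understood far in the tail. Singha, Kratz and Vadlamani (2023) studied this for geometric quantiles and halfspace depth, letting the level move with the sample size (see also their papers of 2025 and 2026). They named optimal transport quantiles as the next case. We treat it here.

Center-outward quantiles were introduced by Chernozhukov et al. (2017) and Hallin et al. (2021). The second paper defines the grid estimator and proves its consistency at fixed levels. Ghosal and Sen (2022) obtain rates for a semi-discrete version. Beirlant et al. (2020) use the outer sample contours to measure risk and tail heaviness. De Valk and Segers (2018) and Reber et al. (2026) describe the tails of population transport maps, with a regularly varying reference measure in place of the usual one on the unit ball. We know of no limit distribution for the extreme sample contours when $d\ge2$.

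We prove two such limit theorems, which correspond to the two classical approaches to extremes. With many rays, the outermost contour collects the exceedances over a threshold. With few rays, it collects block maxima. The blocks are the Voronoi cones of the grid, and they may have unequal sizes although every ray receives the same number of observations. This produces a bias that persists, for instance, with independent random directions. A suitable grid has no such bias and is consistent at any tail level $h_n\to0$ with $nh_n\to\infty$, as in dimension one.

The two regimes meet at the level $h=n^{-2/(d+1)}$. There, the halfspace depth of a reference point is of order $1/n$. Paindaveine and Passeggeri (2024) and Avella-Medina and González-Sanz (2024) showed that this depth governs the breakdown point of transport quantiles.

The proof follows the transport potential from the bulk to the tail, one dyadic level at a time. It starts from boundary regularity theorems of Savin (2013, 2014) and Savin and Zhang (2020). The iteration takes its strategy from Savin (2007) and from the large-scale regularity theory of Goldman, Huesmann and Otto (2021).

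*Notation.* Throughout, $d\ge2$ and $m=d-1$. The open unit ball is $B$. The sphere $S^{d-1}$ has area $\omega$ and uniform probability measure $\sigma$. Positive constants $c,C$ may change from line to line.

*Structure of the paper.* Section 2 gives the population asymptotics needed for normalisation. Section 3 contains the main results and their consequences. All proofs are in Section 4, and Section 5 concludes.

## 2 Center-outward quantiles

### 2.1 State of the art: definitions and properties

Let $U$ be the law on $B$ with density $(\omega|u|^{d-1})^{-1}$. For any probability measure $P$ on $\mathbb R^d$ there is a convex $\phi$ on $B$, unique up to a constant, whose gradient pushes $U$ to $P$ (McCann 1995).

**Definition 2.1** (Hallin et al. 2021). The center-outward quantile of $P$ in direction $e\in S^{d-1}$ at tail level $h\in(0,1)$ is $Q(h,e)=\partial\phi((1-h)e)$.

Statements about $Q(h,e)$ refer to all its elements. We use the following standard stability property. Suppose that $U_n\to U$ and $P_n\to P$ weakly, and that these measures are coupled within the graph of $\partial\phi_n$, with $\phi_n$ convex. Then, after adding constants,
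$$\phi_n\to\phi\quad\text{locally uniformly on }B.\tag{2.1}$$
Indeed, the couplings converge by McCann's uniqueness theorem. Monotonicity then bounds $\partial\phi_n$ on compact subsets of $B$, and every limit of $\phi_n$ has gradient $\nabla\phi$ almost everywhere.

### 2.2 Tail behaviour

Our assumption concerns only the directions under study.

**(A)** There are an open set $\Theta\subset S^{d-1}$, an index $\alpha>1$ and a continuous $\lambda:\Theta\to(0,\infty)$ with the following property. Far from the origin in the cone over $\Theta$, $P$ has a density $f$, and $r^{\alpha+d}f(re)\to\lambda(e)$ as $r\to\infty$, locally uniformly in $e\in\Theta$.

Fix a closed cap $K\subset\Theta$ of positive radius, possibly the whole sphere, and put
$$t(h,e)=\Big(\frac{\omega\lambda(e)}{\alpha h}\Big)^{1/\alpha}.$$

**Proposition 2.2.** Under (A), $Q(h,e)/t(h,e)\to e$ as $h\to0$, uniformly in $e\in K$.

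**Example 2.3.** For a Student law with $\alpha>1$ degrees of freedom and scatter matrix $\Sigma$, the radius $t(h,e)$ is proportional to $h^{-1/\alpha}(e^\top\Sigma^{-1}e)^{-(\alpha+d)/(2\alpha)}$. For two independent Pareto($p$) variables with $p>1/2$, (A) holds in the open positive quadrant with $\alpha=2p$.

## 3 Sample versions and applications

### 3.1 Empirical center-outward quantiles

Let $P_n$ be the empirical measure of an i.i.d. sample of size $n$ from $P$. Write $n=n_Rn_S+n_0$, where $0\le n_0<\min(n_R,n_S)$ and $n_R,n_S\to\infty$. We abbreviate $N=n_S$. Given distinct directions $e_1,\dots,e_N$, which may depend on $n$, the grid consists of $n_0$ copies of the origin and the points
$$u_{j,k}=\Big(1-\frac{k}{n_R+1}\Big)e_j,\qquad 1\le j\le N,\quad 1\le k\le n_R.$$
Match the sample with the grid so as to minimise the sum of squared distances, and let $X_{j,k}$ be matched with $u_{j,k}$. The points $(X_{j,k})_j$ form the $k$-th contour from the outside, whose tail level we take to be $h_n=k/n_R$.

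The directions are deterministic and subject to the following conditions.

- **(G1)** Their empirical measure $\sigma_N$ converges weakly to $\sigma$. For every $\delta>0$, $\sigma_N(D)/\sigma(D)\to1$ uniformly over caps $D$ of radius at least $N^{-1/m+\delta}$ centred in a given compact subset of $\Theta$.
- **(G2)** For every $\delta>0$, the proportion of directions lying within $N^{-1/m-\delta}$ of another one tends to zero.

Uniform i.i.d. directions, independent of the sample, satisfy both conditions in probability. The results apply to them by conditioning.

Let $V_j$ be the spherical Voronoi cell of $e_j$, and set
$$A_j=N\sigma(V_j),\qquad T_{j,k}=\Big(\frac{t(1/n_R,e_j)}{|X_{j,k}|}\Big)^{\alpha}.$$
By Proposition 2.2, the population counterpart of $T_{j,k}$ is asymptotically $k$. For a set $J$ of rays, $\mathcal L_J(Y_j)$ is the empirical law of $(Y_j)_{j\in J}$. We put $J_K=\{j:e_j\in K\}$ and write $\Rightarrow$ for weak convergence in probability.

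### 3.2 Limit laws

**Theorem 3.1 (many rays).** Assume (A) and (G1). Suppose that $h_n\to0$ and $h_n\ge N^{-2/(d-1)+\beta}$ for some $\beta>0$.

(i) If $k$ is fixed, then $\mathcal L_{J_K}(T_{j,k})\Rightarrow \mathrm{Uniform}(k-1,k)$.

(ii) If $k\to\infty$, then $\max_{j\in J_K}|X_{j,k}/t(h_n,e_j)-e_j|\to0$ in probability.

**Theorem 3.2 (few rays).** Assume (A), (G1) and (G2). Suppose that $h_n\le N^{-2/(d-1)-\beta}$ for some $\beta>0$. Let $J\subset J_K$ be any deterministic sets of rays with $\liminf|J|/N>0$. Then $\mathcal L_J(X_{j,k}/|X_{j,k}|-e_j)\Rightarrow\delta_0$, and the following hold.

(i) If $k$ is fixed, then $\mathcal L_J(A_jT_{j,1},\dots,A_jT_{j,k})\Rightarrow\mathrm{Law}(\Gamma_1,\dots,\Gamma_k)$, where $\Gamma_i$ are the arrival times of a unit-rate Poisson process.

(ii) If $k\to\infty$, then $\mathcal L_J(A_jT_{j,k}/k)\Rightarrow\delta_1$.

Take $k=1$ and consider the radii $|X_{j,1}|/t(1/n_R,e_j)$. With many rays, their limiting distribution function is $1-x^{-\alpha}$ for $x\ge1$. With few rays, after division by $A_j^{1/\alpha}$, it is $\exp(-x^{-\alpha})$.

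### 3.3 Consequences and discussion

Call the contour *consistent on $K$* if $\mathcal L_{J_K}(X_{j,k}/t(h_n,e_j)-e_j)\Rightarrow\delta_0$. Call the grid *balanced on $K$* if $\mathcal L_{J_K}(A_j)\to\delta_1$.

**Corollary 3.3.** Assume (A), (G1) and (G2), and let $h_n\le n^{-2/(d+1)-\beta}$ for some $\beta>0$. The contour is consistent on $K$ if and only if $k\to\infty$ and the grid is balanced on $K$.

**Example 3.4.**

1. **Regular directions.** Equally spaced directions in the plane are balanced. In any dimension, map a cubic lattice to the sphere by Lambert's equal-area diffeomorphism, and remove the single omitted pole from $\Theta$. The image is locally a lattice in the limit. It therefore satisfies (G1) and (G2) and is balanced on $K$. Given any levels $h_n\to0$ with $nh_n\to\infty$, let $N\to\infty$ slowly enough and take $k\sim n_Rh_n$. Theorem 3.2(ii) then gives consistency.

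2. **Random directions.** For i.i.d. directions, the $A_j$ asymptotically follow the law of the volume of a typical Poisson–Voronoi cell in $\mathbb R^{d-1}$ (Penrose and Yukich 2003). This law is not degenerate, so the grid is not balanced. For $d=2$ it is the Gamma law with shape 2 and rate 2. With few rays, the normalised outermost radii then have limiting distribution function $(1+x^{-\alpha}/2)^{-2}$.

Dispensing with the grid does not help at these levels. Let $\hat Q_n$ be the semi-discrete estimator, obtained by applying Definition 2.1 to $P_n$.

**Proposition 3.5.** For every data set, every Borel set $E$ and every $h\in(0,1/2]$,
$$\sigma\{e:\hat Q_n(h,e)\cap E\ne\emptyset\}\le 2d\,n^{2/(d+1)}P_n(E).$$
Consequently, under (A), if $nh_n^{(d+1)/2}\to0$, then for small fixed $\xi>0$ the $\sigma$-measure of $\{e\in K:|\hat Q_n(h_n,e)/t(h_n,e)-e|\le\xi\}$ tends to zero in probability.

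## 4 Proofs

### 4.1 Rescaling near the unit sphere

A *frame* consists of $e\in\Theta$, a level $h$, a shift $b\in e^\perp\cong\mathbb R^m$ and a number $c_0$. With $t=t(h,e)$, write
$$u=(1-hs)e+\sqrt h\,z,\qquad x=b+t(re+\sqrt h\,w),\qquad \tilde\phi(z,s)=\frac{\phi(u)-\langle b,u\rangle-c_0}{th}.$$
Then $x\in\partial\phi(u)$ if and only if $(w,-r)\in\partial\tilde\phi(z,s)$. We keep the letters $u,x$ for points in the new coordinates. Measures are carried to these coordinates and multiplied by $\omega h^{-(d+1)/2}$.

The letter $l$ always denotes an affine function of $z$. Changing $(b,c_0)$ subtracts some $l$ from $\tilde\phi$. Replacing $h$ by $Rh$ replaces $\tilde\phi$ by
$$\tilde\phi^R(z,s)=R^{1/\alpha-1}\tilde\phi(\sqrt R\,z,Rs).$$

Put $q=s-|z|^2/2$ and $\zeta=w/r$. The unit ball lies in $\{q\ge0\}$. The limit of the data will be
$$\mu=\alpha r^{-\alpha-d}\,dw\,dr=\alpha r^{-\alpha-1}\,d\zeta\,dr\quad\text{on }\{r>0\}.$$
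The limit of the grid will be one of the following measures $\nu_\ell$.

- For $\ell>0$, $\nu_\ell$ equals $\ell\,dz$ on each layer of $\Lambda_\ell=\{q=\ell,2\ell,\dots\}$.
- For $\ell=0$, $\nu_0$ is Lebesgue measure on $\Lambda_0=\{q>0\}$.

An *$\ell$-solution* is a lower semicontinuous convex function $\Phi(z,s)$ whose subdifferential graph carries a coupling of $\nu_\ell$ and $\mu$. In that case $\Phi-l$ is an $\ell$-solution and $\Phi^R$ is an $\ell/R$-solution. Since $\mu$ has a density, $\mu$-almost every $x$ is a subgradient at exactly one point, called its *partner*. Hence
$$\mu(\partial\Phi(E))=\nu_\ell(E)\quad\text{for Borel sets }E.\tag{4.1}$$
The partner of $x=(\zeta,r)$ minimises $\Phi+F_x$, where
$$F_x(z,q)=r\big(q+|z-\zeta|^2/2\big).$$

Let $g_0=-\frac{\alpha}{\alpha-1}q^{1-1/\alpha}$. For $\ell>0$, define $g_\ell$ on $\Lambda_\ell$ by
$$g_\ell(q)-g_\ell(q+\ell)=\ell q^{-1/\alpha},\qquad 0\le g_\ell-g_0\le\ell q^{-1/\alpha}.$$
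Minimising $g_\ell+F_x$ gives $z=\zeta$ and $q=\ell\lceil r^{-\alpha}/\ell\rceil$, or $q=r^{-\alpha}$ if $\ell=0$. This defines a coupling $\gamma_\ell$ of $\nu_\ell$ and $\mu$.

A function is *flat* if it is within $\eta$ of $g_0$ on $\{|z|<2,\ \eta/2<q<2\}$. Here $\eta$ is a small constant depending only on $d$ and $\alpha$.

### 4.2 A Liouville theorem

**Theorem 4.1.** Let $\Phi$ be an $\ell$-solution, $\ell\ge0$. Suppose that, for every large power of two $R$, some $\Phi^R-l_R$ is flat. Then $\Phi=g_\ell+l$ holds $\nu_\ell$-almost everywhere for some $l$, and the coupling carried by $\Phi-l$ is $\gamma_\ell$.

We first set up a comparison principle. Test functions are differentiated in the coordinates $(z,q)$. Let $Z\subset\Lambda_\ell$ be bounded and let $\varphi$ be continuous on $Z$. Write $\partial_Z\varphi(E)$ for the set of $x$ such that $\varphi+F_x$ attains its minimum over $Z$ in $E$. These minima are attained for all test functions used below. When $\ell=0$, attainment near $q=0$ follows from the infinite slope of $g_0$.

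**Lemma 4.2.**

(a) If $E=Z\cap\{\Phi>\varphi\}$, then $\nu_\ell(E)\le\mu(\partial_Z\varphi(E))$.

(b) Let $E\subset E'=Z\cap\{\Phi<\varphi\}$. If the partners of the points of $\partial_Z\varphi(E)$ lie in $Z$, then $\mu(\partial_Z\varphi(E))\le\nu_\ell(E')$.

*Proof.* Suppose that $u\in Z$ minimises $\Phi+F_x$ and that $u'$ minimises $\varphi+F_x$ on $Z$. Adding the two minimality inequalities gives $(\Phi-\varphi)(u)\le(\Phi-\varphi)(u')$. Both claims now follow from (4.1). ∎

At a minimiser away from the boundary of $Z$ we have $\zeta=z+\varphi_z/r$. Comparison with the two neighbouring layers gives
$$r\in I=\Big[\frac{\varphi(z,q)-\varphi(z,q+\ell)}{\ell},\ \frac{\varphi(z,q-\ell)-\varphi(z,q)}{\ell}\Big],$$
with right endpoint $\infty$ on the first layer. By the area formula, the density of $E\mapsto\mu(\partial_Z\varphi(E))$ with respect to $\nu_\ell$ is therefore at most
$$\mathcal M[\varphi]=\frac1\ell\int_I\alpha r^{-\alpha-1}\,|\det(\mathrm{Id}+\varphi_{zz}/r)|\,dr.\tag{4.2}$$
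For $\ell=0$, take $r=-\varphi_q$ and replace $\ell^{-1}\int_I$ by the factor $\varphi_{qq}$. The bound remains valid because the Hessian at a minimum is positive semidefinite.

Thus, if $\{\Phi>\varphi\}$ avoids the boundary of $Z$ and $\mathcal M[\varphi]<1$ on it, this set is null by Lemma 4.2(a). Being relatively open, it is empty.

Define the excess of an $\ell$-solution by
$$\mathcal E(\Phi)=\inf_l\ \operatorname*{ess\,sup}_{|z|\le1,\ q\le1}|\Phi-g_\ell-l|,$$
where the essential supremum refers to $\nu_\ell$.

**Lemma 4.3.** If $\Phi$ is a flat $\ell$-solution and $\ell\le\eta$, then $\mathcal E(\Phi)\le C\eta^{1-1/\alpha}$.

*Proof.* Only the region $q<\eta$ needs attention. There $|g_\ell|\le C\eta^{1-1/\alpha}$, and convexity in $q$ gives $\Phi(z,q)\ge\Phi(z,\eta)$. This proves the lower bound.

For the upper bound, consider any $\ell$-solution with $\ell\le1$ that is at most $S$ on $\{|z-z_0|<1,\ 1\le q\le3\}$. On $Z=\Lambda_\ell\cap\{|z-z_0|<1,\ q\le3\}$ take
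$$\varphi=S+\Xi(z)(g_\ell+C_0),\qquad \Xi=M(1-|z-z_0|^2)^{-2m},$$
where $g_\ell+C_0\ge1$. For $q<1$ and $r\in I$ we have $r\ge\Xi$. Hence
$$\mathcal M[\varphi]\le C\,\Xi^{-\alpha}(1-|z-z_0|^2)^{-2m}<1$$
for a large constant $M$. It follows that the solution is at most $S+C$ at $z=z_0$. Applying this to $\Phi^\eta$ gives the upper bound. ∎

**Lemma 4.4.** There are a negative power of two $\theta$ and constants $\epsilon_0,M>0$ with the following property. If $\Phi$ is an $\ell$-solution, $\mathcal E(\Phi)<\epsilon$ and $M\ell\le\epsilon\le\epsilon_0$, then $\mathcal E(\Phi^\theta)\le\epsilon/2$.

*Proof.* The number $\theta$ is fixed in Step 4 and depends only on $d$ and $\alpha$. If the claim fails for it, there is a sequence of counterexamples with $\epsilon\to0$ and $\ell/\epsilon\to0$. After subtracting $l$, we have $|\Phi-g_\ell|\le\epsilon$ almost everywhere in the unit box.

Let $V=\Phi-g_0$. On compact subsets of $\{|z|<1,\ 0<q<1\}$, convexity gives $|V|\le\epsilon+C\ell$, also between the layers. There $g_0$ is smooth and uniformly convex in $(z,s)$. So subgradients of $\Phi$, and partners, differ from those of $g_0$ by at most $C\sqrt\epsilon$.

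*Step 1: small-scale oscillation.* Take points $u_0$ in such a compact set. Subtract from $\Phi$ the tangent plane of $g_0$ at $u_0$, dilate $(z,s)$ about $u_0$ by $\epsilon^{-1/2}$, and divide the values by $\epsilon$. A subsequence converges to an entire convex function at bounded distance from a quadratic polynomial.

By (4.1) and $\ell=o(\sqrt\epsilon)$, the Monge–Ampère measure of this limit is a positive multiple of Lebesgue measure. The Jörgens–Calabi–Pogorelov theorem says that such a function is a quadratic polynomial (see Caffarelli and Li 2003 for weak solutions). The bounded difference is therefore constant.

Consequently there are radii $\rho\to0$, with $\rho/\sqrt\epsilon\to\infty$, such that $V$ oscillates by $o(\epsilon)$ on balls of radius $\rho$, locally uniformly.

*Step 2: the linear equation.* Let $O$ be a ball in the coordinates $(z,q)$, with closure in the open box, and let $Z=\Lambda_\ell\cap\overline O$. Put
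$$L=\Delta_z+\alpha q\,\partial_{qq}+(\alpha+1)\partial_q .$$
Suppose $\varphi=g_0+W$ with $W$ small in $C^2(O)$. We claim that, at distance more than $C\ell$ from $\partial O$, the density of $\mu(\partial_Z\varphi(\cdot))$ is
$$1+q^{1/\alpha}LW+O\big(|DW|^2+|D^2W|^2+\ell+\ell|D^3W|\big),\tag{4.3}$$
where the norms are taken over a ball of radius $C\ell$.

The upper bound is the Taylor expansion of (4.2). For the lower bound, $\varphi+F_x$ is uniformly convex on $O$ for the relevant $r$. Let $\zeta=z+\varphi_z/r$ and
$$|r+\varphi_q|<\tfrac\ell2\big(\varphi_{qq}-C|\varphi_{zq}|^2-C\ell|D^3\varphi|\big).$$
Then $(z,q)$ is the unique minimiser on $Z$. Indeed, uniform convexity excludes competitors on the same layer or farther away than $C\ell$, and Taylor's formula excludes the rest. The area formula over this interval of $r$ gives (4.3). For $\ell=0$, (4.3) is the expansion of the Jacobian.

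Let $V^\sharp$ be a mollification of $V$ at scale $\rho$. Step 1 gives $V^\sharp=V+o(\epsilon)$. Solve $LH=0$ in $O$ with $H=V^\sharp$ on $\partial O$. Let $\mathfrak d$ be $\rho$ plus a fixed quadratic function that is positive in $O$ and vanishes on $\partial O$. The maximum principle and the interior and boundary Schauder estimates give
$$|D^jH|\le C\epsilon\,\mathfrak d^{-j},\qquad 0\le j\le3 .$$
Set
$$G=-C_2\big(\epsilon^2\mathfrak d^{-2}+C_3(\ell+\epsilon^2)|z|^2\big).$$
For fixed $C_2,C_3$ we have $D^jG=o(\epsilon)\mathfrak d^{-j}$. So $W=H\pm G$ is small in $C^2$, and the error in (4.3) is at most $C(\epsilon^2\mathfrak d^{-4}+\ell)$, with $C$ independent of $C_2,C_3$.

Since $L\mathfrak d^{-2}\ge c\,\mathfrak d^{-4}-C$, we can choose $C_3$ and then $C_2$ so that $-q^{1/\alpha}LG$ exceeds this error. For fixed $\xi>0$, let
$$\varphi_\pm=g_0+H\pm(G+\xi\epsilon).$$
The density (4.3) is then below one for $\varphi_+$ and above one for $\varphi_-$.

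Within any fixed multiple of $\sqrt\epsilon$ from $\partial O$ we have $H=V+o(\epsilon)$, so $\varphi_-<\Phi<\varphi_+$ there. For the remaining points $u\in Z$, partners of $\partial_Z\varphi_-(\{u\})$ lie within $C\sqrt\epsilon$ of $u$, and hence in $Z$. Both parts of Lemma 4.2 apply and give $\varphi_-\le\Phi\le\varphi_+$ on $Z$.

As $\xi$ is arbitrary, $V=H+o(\epsilon)$. Thus a subsequence of $V/\epsilon$ converges locally uniformly in the open box to a function $V_\infty$ with $|V_\infty|\le1$ and $LV_\infty=0$.

*Step 3: the linear estimate.* The function $q^{-1/\alpha}$ is annihilated by $L$ and is infinite at $q=0$. The maximum principle for bounded functions therefore needs no condition at $q=0$.

Fix $(z_0,q_0)$ at distance more than $a$ from the side and the top of the box, and write $z'=z-z_0$. On $\{|z'|<a,\ z'_1>0,\ |q-q_0|<a,\ q>0\}$, compare the part of $V_\infty$ that is odd in $z_1'$ with
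$$a^{-2}\big[|z'|^2+(q-q_0)^2+Cz_1'(a-z_1')\big].$$
This is a supersolution for large $C$, so $|\partial_{z_1}V_\infty|\le C/a$ at $(z_0,q_0)$. The same holds in every $z$-direction. These derivatives solve the same equation, so repeating the argument bounds $D_z^2V_\infty$.

The equation can be written as
$$\alpha\,\partial_q\big(q^{1+1/\alpha}\partial_qV_\infty\big)=-q^{1/\alpha}\Delta_zV_\infty.$$
Integrate from $q=0$. The constant of integration vanishes because $V_\infty$ is bounded, so $|\partial_qV_\infty|\le C$. Hence, for some $l$ with bounded coefficients,
$$|V_\infty-l|\le C_1(|z|^2+q)\qquad\text{for }|z|\le\tfrac12,\ q\le\tfrac12 .$$
Enlarge $C_1=C_1(d,\alpha)$ so that $C_1|z|^2>1+|l|$ when $\frac14\le|z|\le\frac12$.

*Step 4: the outer layers.* On $Z=\Lambda_\ell\cap\{|z|\le\frac12,\ q\le2\theta\}$ take
$$\varphi_\pm=g_\ell+\epsilon l\pm\epsilon C_1\big(|z|^2+2m(2\theta-q)+3\theta\big).$$
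By Steps 2 and 3, $\varphi_-\le\Phi\le\varphi_+$ almost everywhere on the part of $Z$ where $q\ge\theta$ or $|z|\ge\frac14$.

The variables in $\varphi_\pm+F_x$ separate, so (4.2) is the exact density on the rest of $Z$. With $\chi=2m\epsilon C_1/r$, it is an average of
$$(1\mp\chi)^{\alpha+1}(1\pm\chi/m)^m.$$
It is therefore below one for $\varphi_+$ and above one for $\varphi_-$.

To use Lemma 4.2(b), we must locate the partner $(z^*,q^*)$ of a point $x=(\zeta,r)$ with $|\zeta|\le\frac14+o(1)$ and $r\ge\theta^{-1/\alpha}-o(1)$. The point $x'=(\zeta,(3\theta/2)^{-1/\alpha})$ is a subgradient at $(\zeta,3\theta/2)+o(1)$. Adding the minimality inequalities for $x$ and $x'$ gives
$$q^*+|z^*-\zeta|^2/2\le3\theta/2+o(1).$$
So the partner lies in $Z$ if $\theta$ is small.

Lemma 4.2 now gives $\varphi_-\le\Phi\le\varphi_+$ almost everywhere on $Z$. Thus $\mathcal E(\Phi^\theta)\le C\epsilon\theta^{1/\alpha}$. Choosing $\theta$ with $C\theta^{1/\alpha}\le\frac12$ yields the contradiction. ∎

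*Proof of Theorem 4.1.* For small $\eta$, Lemma 4.3 gives $\mathcal E(\Phi^R)<\epsilon_0$ for all large dyadic $R$. Lemma 4.4 gives
$$\mathcal E(\Phi^{\theta R})\le\tfrac12\max\{\mathcal E(\Phi^R),\,M\ell/R\}.$$
Iterating from arbitrarily large scales, we obtain $\mathcal E(\Phi^R)\le M\ell/R$. Thus $\Phi-g_\ell$ is, almost everywhere on $\{|z|\le\sqrt R,\ q\le R\}$, within $M\ell R^{-1/\alpha}$ of an affine function of $z$. Letting $R\to\infty$ gives $\Phi=g_\ell+l$ almost everywhere. Partners for $\Phi-l$ then minimise $g_\ell+F_x$, which identifies the coupling. ∎

### 4.3 From the bulk to the tail

A *cone* will mean a set $\{r\ge c,\ |w|_\infty\le Cr\}$. Cones have finite $\mu$-measure.

**Lemma 4.5.** Let $\Phi_i$ be lower semicontinuous convex functions whose subdifferential graphs carry measures $\gamma^i$. Assume the following.

- The first marginals live on $\{q\ge0\}$ and converge vaguely to $\nu_\ell$.
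- The second marginals converge weakly to $\mu$ on every cone.
- For some $a_0$, the functions $\Phi_i^{2^{a_0}}$ are flat. For each $a>a_0$, some $\Phi_i^{2^a}-l_{i,a}$ is flat for large $i$.

Then, along a subsequence and after subtracting a fixed $l$, the $\gamma^i$ converge vaguely to $\gamma_\ell$. If $\ell=0$, also $\Phi_i-l\to g_0$ locally uniformly on $\{q>0\}$.

*Proof.* The flatness regions at consecutive scales overlap, so $l_{i,a}$ is bounded for each $a$. Hence $\Phi_i$ is bounded on each region. By convexity it is bounded below on bounded sets. A subsequence epi-converges to a proper convex $\Phi$, and limits of subgradients are subgradients of $\Phi$ (Rockafellar and Wets 1998, Theorems 7.6 and 12.35). We show that no mass escapes.

Let $(w,-r)\in\partial\Phi_i(u)$ with $u=(z,s)$ in a bounded set, and take $R$ large. By flatness, $\Phi_i$ decreases by a fixed amount between $q=R/2$ and $q=R$ on the vertical line through $u$. Convexity gives $r\ge c$. The subgradient inequality at the points $(z+v,R)$, $|v|=1$, gives $|w|\le C(1+r)$. Thus
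$$u\text{ bounded}\ \Longrightarrow\ x\text{ lies in a fixed cone}.\tag{4.4}$$

Conversely, let $x$ lie in a given cone. For large fixed $R$, a subgradient $(w',-r')$ at $(0,R)$ is bounded and satisfies $r'\le CR^{-1/\alpha}\le r/2$. Monotonicity gives $(r-r')(s-R)\le\langle w-w',z\rangle$. Therefore $|z|^2/2\le s\le C(1+|z|)$, and
$$x\text{ in a fixed cone}\ \Longrightarrow\ u\text{ is bounded}.\tag{4.5}$$

By (4.4) and (4.5), a vague limit of $\gamma^i$ has marginals $\nu_\ell$ and $\mu$. So $\Phi$ is an $\ell$-solution, and Theorem 4.1 applies. ∎

The next lemma starts the iteration.

**Lemma 4.6.** Assume (A) and fix $e\in\Theta$. There are frames with $b=o(t(h,e))$ in which the population potential converges to $g_0$, locally uniformly on $\{q>0\}$, as $h\to0$.

*Proof.* Let $\psi$ be the conjugate of $\phi$. Then $\psi(x)/|x|\to1$ at infinity, and the subgradients of $\psi$ approach the unit sphere there. With $\kappa=t(1,e)$, the function
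$$v(\zeta,y)=\frac y\kappa\,\psi\Big(\frac{\kappa(e+\zeta)}y\Big)-1$$
is convex and continuous on $\{y\ge0\}$, and $v(\zeta,0)=\sqrt{1+|\zeta|^2}-1$.

We have $U(\partial\psi(E))=P(E)$. We also have the classical identity $\det D^2v=\kappa^dy^{-d-2}\det D^2\psi$, which extends to Monge–Ampère measures by approximation. Hence, in the Alexandrov sense,
$$\det D^2v=(\alpha+o(1))\,y^{\alpha-2}\quad\text{as }(\zeta,y)\to0.$$
Comparison with $c|\zeta|^2+Cy^\alpha-C'y$ on a small cylinder shows that $v$ has a supporting plane at the origin. Subtract from $v$ the largest supporting multiple of $y$.

We now use two published results. The first applies on a small half-ball, since $v$ satisfies the equation above and separates quadratically from its tangent plane along $\{y=0\}$.

*Localisation.* For small $h$, the set $\{v<h\}$ lies between two fixed multiples of
$$\{y\ge0,\ |\zeta-\tau_hy|^2+y^\alpha<h\}.$$

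- If $1<\alpha<2$, then $\tau_h=0$ (Savin and Zhang 2020, Theorem 2.2).
- If $\alpha>2$, then $\tau_h$ is constant (Savin 2014, Theorem 2.1).
- If $\alpha=2$, then $|\tau_h-\tau_{h/2}|\le C$ (Savin 2013, Theorem 3.1 and its proof).

*Classification.* Let $v_0=|\zeta|^2/2+y^\alpha/(\alpha-1)$. Suppose that a continuous convex function on $\{y\ge0\}$ has the same boundary values and Monge–Ampère measure as $v_0$. Then it equals $v_0(\zeta-\tau y,y)+ay$ for some $\tau,a$, in either of these cases:

- $1<\alpha<2$ and it is comparable to $v_0$ (Savin and Zhang 2020, Theorem 1.2);
- $\alpha\ge2$ and it grows with a power less than $\alpha+1$ (Savin 2014, Theorem 1.2 and the remark after it).

Put
$$v_h(\zeta,y)=h^{-1}v\big(\sqrt h\,\zeta+\tau_hh^{1/\alpha}y,\ h^{1/\alpha}y\big).$$
By localisation, subsequences converge on $\{y>0\}$. The limits are comparable to $v_0$ if $\alpha\ne2$, and grow at most like $R^2\log^2R$ at distance $R$ if $\alpha=2$.

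The limits attain the boundary values $|\zeta|^2/2$. The upper bound follows from convexity. For the lower bound at $\zeta_0$, let $l$ be the tangent of $v_h(\cdot,0)$ there. Compare $v_h$ with $l+c|\zeta-\zeta_0|^2+Cy^\alpha-C'y$ on a wide cylinder of height one. On the side of this cylinder, localisation bounds $v_h$ below by a fixed multiple of $|\zeta|^2$. The classification therefore applies to every limit.

Finally, $r\,v_h(w/r,1/r)$ is the conjugate of $\tilde\phi$, evaluated at $(w,-r)$, in a frame with $b=\kappa\tau_h=O(|\log h|)$. The same operation turns $v_0$ into the conjugate of $g_0$. Each subsequential limit of $\tilde\phi$ on $\{q>0\}$ is thus $g_0+l$. Removing $l$ changes $b$ by $O(t\sqrt h)$, which proves the lemma. ∎

The optimal matching lies in the graph of $\partial\phi_n$ for some convex $\phi_n$ on $\mathbb R^d$. We use the following relative error bound for VC classes (Li, Long and Srinivasan 2001). If $p_n\to0$ and $np_n/\log(1/p_n)\to\infty$, then
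$$\sup_E\frac{|P_n(E)-P(E)|}{\max\{P(E),p_n\}}\to0\quad\text{in probability},\tag{4.6}$$
where $E$ ranges over polyhedra with at most $2d$ facets. Convergence in probability can be checked along subsequences. We may therefore fix an outcome on which (2.1) and (4.6) hold.

**Proposition 4.7.** Assume (A) and (G1). Let $e^n\in K$ and $h\to0$ satisfy $h\ge N^{-2/m+\delta}$ for some $\delta>0$, and $1/((n_R+1)h)\to\ell<\infty$. Then every subsequence has a further subsequence, and frames at $(e^n,h)$ with $b=o(t(h,e^n))$, in which the matching converges vaguely to $\gamma_\ell$. If $\ell=0$, then $\tilde\phi_n\to g_0$ locally uniformly on $\{q>0\}$.

The same holds for the population potential, with $\ell=0$ and any $h\to0$.

*Proof.* Since $nh^{(d+1)/2}\ge cN^{m\delta/2}$, we can use (4.6) with $p_n=h^{(d+1)/2}$. Consider levels $h'\ge h$ tending to zero and shifts of order $o(t(h',e^n))$. The rescaled density of $P$ is $(1+o(1))\alpha r^{-\alpha-d}$ on cones. By (4.6), the rescaled $P_n$ converges to $\mu$ on cones, even when the shifts depend on the data. By (G1), the rescaled grid converges along subsequences to $\nu_{\ell'}$, where $\ell'=\lim1/(n_Rh')$.

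We may assume $e^n\to e$. By Lemma 4.6, (2.1) and a diagonal argument, there are levels $H_n\to0$ with the following properties. The ratio $H_n/h$ is a power of two tending to infinity, and $\tilde\phi_n\to g_0$ in frames at $(e^n,H_n)$ with shifts $o(t(H_n,e^n))$.

Choose flat frames at the levels $H_n,H_n/2,\dots$ for as long as possible, stopping at $2h$ at the latest. Let $2h'$ be the last level reached. Then $H_n/h'\to\infty$. Consecutive flat frames at a level $H$ have shifts differing by at most $Ct(H,e^n)\sqrt H$. Summing, the last shift is at most
$$o(t(H_n,e^n))+C\sqrt{H_n}\,t(h',e^n)=o(t(h',e^n)).$$

Suppose that $h'>h$ and $n_Rh'\to\infty$ along a subsequence. Lemma 4.5 with $\ell=0$ then supplies a flat frame at level $h'$, contradicting its definition. Hence $h'/h$ is bounded. Lemma 4.5 now applies at level $h$ and gives the claim. The population case is identical. ∎

### 4.4 Proofs of Proposition 2.2 and Theorem 3.1

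If $\tilde\phi_n\to g_0$, subgradients at $(z,s)=(0,1)$ satisfy $(w,r)\to(0,1)$. Since $b=o(t)$, this means $x/t-e^n\to0$. The directions $e^n\in K$ in Proposition 4.7 are arbitrary, so the convergence is uniform. This proves Proposition 2.2. With $h=k/(n_R+1)$, it also proves Theorem 3.1(ii).

For Theorem 3.1(i), take $h=1/(n_R+1)$, so that $\ell=1$. If $|e_j-e^n|\le\sqrt h$, then $u_{j,k}$ has $q=k+o(1)$. By (4.4), its matched observation satisfies $T_{j,k}=(1+o(1))r^{-\alpha}$.

Under $\gamma_1$, conditionally on $\{|z|\le1,\ q=k\}$, the variable $r^{-\alpha}$ is uniform on $(k-1,k)$. The empirical law of $T_{j,k}$ over the rays within $\sqrt h$ of $e$ therefore converges to this law, uniformly in $e\in K$. Average over $e\in K$ with respect to $\sigma$. By (G1), these caps contain asymptotically equal numbers of rays, and rays near $\partial K$ form a vanishing proportion. This proves (i). ∎

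### 4.5 Proof of Theorem 3.2

Let $\delta>0$ be small in terms of $\beta$, $\alpha$ and $d$. Put
$$h_*=N^{-2/m+2\delta},\qquad h'=N^{-2/m-(4m+3)\delta},\qquad \bar h=h_nN^{(m+1)\delta}.$$
Then $h_n\le h'\le h_*$ and $n_Rh'\ge N^{\beta/2}$. So (4.6) holds with $p_n=h'/N$.

By (G2), we may remove from $J$ the rays whose direction lies within $N^{-1/m-\delta}$ of another. The remaining ones satisfy $A_j\ge cN^{-m\delta}$. Divide them into $O(N^{1-m\delta})$ deterministic patches, each within $\sqrt{h_*}/4$ of a centre $e\in K$. For a given patch, set
$$J^+=\{i:|e_i-e|\le\sqrt{h_*}\},\qquad t_*=t(h_*,e),\qquad \bar t=\tfrac12t(\bar h,e).$$
By (G1), $|J^+|\le CN^{m\delta}$.

Apply Proposition 4.7 at level $h_*$. With probability tending to one, every centre has a frame with $|b|\le t_*$ in which $\tilde\phi_n$ is close to $g_0$ on a prescribed large compact set. Round $b$ to the lattice $t_*\sqrt{h_*}\,\mathbb Z^m$. This changes $\tilde\phi_n$ by an affine function of $z$ with bounded coefficients. So (4.4), (4.5) and the lower bound for $\tilde\phi_n$ on bounded sets remain valid, uniformly over patches. There are only $O(N^2)$ possible pairs $(e,b)$.

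*Step 1: a bound on each ray.* Let $i\in J^+$. By (4.4), the observations matched with the $\lfloor n_Rh'\rfloor$ outermost points of ray $i$ lie in a fixed cone. Put $M=N^{(5m+6)\delta}$. By (4.6), the number of observations in this cone with $r>M$ is at most
$$CM^{-\alpha}nh_*^{(d+1)/2}+o(n_Rh')=o(n_Rh').$$
Hence some grid point $u_i$ on ray $i$, with $1-|u_i|\le h'$, is matched with an observation having $r\le M$. The subgradient inequality between $u_i$ and $(z,s)=(0,1)$ gives $\tilde\phi_n(u_i)\le CM$.

*Step 2: large observations go to their Voronoi ray.* In the original coordinates, call an observation $x$ *large* if $|x-b|\ge\bar t$, and write $v=(x-b)/|x-b|$. Suppose that it is matched with a grid point $u$ on ray $j'$, with $u$ bounded in the frame. For $i\in J^+$, the subgradient inequality gives
$$\langle x-b,u_i-u\rangle\le CMt_*h_*\le h'|x-b|.$$
The last inequality holds because $\bar t/t_*\ge N^{\beta/(2\alpha)}$, while $Mh_*/h'=N^{O(\delta)}$. If either $1-|u|\le h'$ or $\langle v,e_{j'}\rangle\ge0$, it follows that
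$$\langle v,e_i-e_{j'}\rangle\le3h'\qquad\text{for all }i\in J^+.\tag{4.7}$$

Let $j$ belong to the patch. Any unit vector $v$ satisfying (4.7) with $j'=j$ lies within $\sqrt{h_*}/4$ of $e_j$. To see this, suppose otherwise, and move a distance $\sqrt{h_*}/8$ from $e_j$ along a geodesic towards $v$. By (G1), some $e_i$ is within $\sqrt{h_*}/100$ of the point reached. It satisfies $\langle v,e_i-e_j\rangle\ge ch_*>3h'$, a contradiction. In particular, $V_j$ lies within $\sqrt{h_*}/4$ of $e_j$.

Call $v$ *ambiguous* if $|v-e|\le\sqrt{h_*}$ and $|\langle v,e_i-e_j\rangle|\le3h'$ for some $j$ in the patch and some $i\in J^+\setminus\{j\}$. For a large observation whose direction $v$ is not ambiguous, and for $j$ in the patch, we claim:

1. If it is one of $X_{j,1},\dots,X_{j,k}$, then $v\in V_j$.
2. If $v\in V_j$, then it is matched to ray $j$.

For the first claim, (4.7) holds with $j'=j$. The direction $e_i$ nearest to $v$ therefore has $i\in J^+$, and $0\le\langle v,e_i-e_j\rangle\le3h'$. Hence $i=j$.

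For the second claim, (4.5) shows that the matched grid point is bounded in the frame. Its ray $j'$ thus has $\langle v,e_{j'}\rangle>0$. By (4.7), $0\le\langle v,e_j-e_{j'}\rangle\le3h'$. This forces $j'\in J^+$, and then $j'=j$.

*Step 3: few observations are ambiguous.* The ambiguous directions lie in $O(N^{2m\delta})$ slabs of width $O(h'N^{1/m+\delta})$, inside a cap of radius $\sqrt{h_*}$. Their $\sigma$-measure is $O(N^{-1-(m+3)\delta})$.

For a fixed pair $(e,b)$, the number $D$ of large ambiguous observations is binomial. By (A), its mean is at most
$$Cn\bar h\,N^{-1-(m+3)\delta}\le CkN^{-2\delta}.$$
For fixed $\xi>0$, Chernoff's bound gives $\mathbb P(D>\xi k+4/\delta)=O(N^{-8})$. With probability tending to one, $D\le\xi k+4/\delta$ for all pairs $(e,b)$.

*Step 4: counting.* For $j$ in the patch and $0<a\le Ck$, put $\tau_j(a)=t(a/(A_jn_R),e_j)$. This is at least $\bar t$ for large $N$. Let $Z_j(a)$ count the observations with $v\in V_j$ and $\langle x-b,e_j\rangle>\tau_j(a)$. Since $|b|=o(\bar t)$, assumption (A) gives, for fixed $(e,b)$,
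$$\mathbb E Z_j(a)=(1+o(1))\,n\,\sigma(V_j)\frac a{A_jn_R}=(1+o(1))\,a,\tag{4.8}$$
uniformly in $j$, $e$ and $b$.

By monotonicity of the matching, $Y_{j,i}=\langle X_{j,i}-b,e_j\rangle$ is nonincreasing in $i$. Let $D_j$ count the large ambiguous observations that have $v\in V_j$ or are matched to ray $j$. Then $\sum_jD_j\le2D$. For $i\le k$, Step 2 gives
$$Z_j(a)\ge i+D_j\ \Longrightarrow\ Y_{j,i}>\tau_j(a)\ \Longrightarrow\ Z_j(a)\ge i-D_j.\tag{4.9}$$

Suppose that $k$ is fixed, and fix $a_1<\dots<a_k$. Consider the events
$$E_j=\{Z_j(a_i)\ge i\text{ for all }i\le k\}.$$
By (4.8) and the Poisson approximation of multinomial counts, their probabilities tend uniformly to $\mathbb P(\Gamma_i\le a_i\text{ for all }i\le k)$.

For fixed $(e,b)$, the indicators of the $E_j$ are increasing functions of disjoint groups of multinomial counts. They are therefore negatively associated and obey Hoeffding's inequality (Dubhashi and Ranjan 1998). Their sum over the patch deviates from its mean by more than $\xi N^{m\delta}$ with probability at most $2\exp(-c\xi^2N^{m\delta})$.

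A union bound covers all $O(N^2)$ pairs $(e,b)$, including those selected by the data. By Step 3, only a bounded number of rays in each patch have $D_j>0$. Summing over the patches and using (4.9), we obtain
$$\frac1{|J|}\#\{j\in J:Y_{j,i}>\tau_j(a_i)\text{ for all }i\le k\}\to\mathbb P(\Gamma_i\le a_i\text{ for all }i\le k)$$
in probability.

Suppose now that $k\to\infty$. Apply the same argument to the events $\{Z_j((1+3\xi)k)\ge(1+2\xi)k\}$ and $\{Z_j((1-3\xi)k)\ge(1-2\xi)k\}$. Their probabilities tend uniformly to one and to zero, respectively. Since $D_j\le2\xi k$ eventually, (4.9) gives
$$\tau_j((1+3\xi)k)<Y_{j,k}\le\tau_j((1-3\xi)k)$$
for all but a vanishing proportion of the rays in $J$.

In both cases, $Y_{j,k}>\bar t$ for all but a vanishing proportion of these rays. For such rays and $i\le k$, Step 2 and $|b|=o(\bar t)$ give $X_{j,i}=Y_{j,i}(e_j+o(1))$. Finally, $|X_{j,i}|>\tau_j(a)$ is equivalent to $A_jT_{j,i}<a$. All assertions of the theorem follow. ∎

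### 4.6 Proofs of Corollary 3.3 and Proposition 3.5

*Proof of Corollary 3.3.* Since $k\ge1$, we have $N\le nh_n$. Hence
$$h_nN^{2/m}\le\big(n^2h_n^{d+1}\big)^{1/m}\le N^{-\beta},$$
and Theorem 3.2 applies. When $k\to\infty$, part (ii) shows that consistency is equivalent to balance.

Suppose that $k$ is constant along a subsequence and the contour is consistent. By part (i), the deterministic numbers $kA_j$ then have the limiting law of $\Gamma_k$ on every half of $J_K$. This is impossible for the half with the smallest values of $A_j$. ∎

*Proof of Proposition 3.5.* Let $B'$ be the closed ball of radius $1-h$. The points of $B'$ sent to an observation of multiplicity $i$ form a convex set $\mathcal C$, the intersection of $B'$ with a polyhedron. It satisfies $U(\mathcal C)\le i/n$, so $\mathrm{vol}(\mathcal C)/\mathrm{vol}(B')\le2di/n$.

Let $a$ be the fraction of $\partial B'$ contained in $\mathcal C$. The affine surface area of a convex body is the boundary integral of its Gauss curvature to the power $1/(d+1)$. For $\mathcal C$, it is at least $a$ times that of $B'$. By the affine isoperimetric inequality (Lutwak 1991; Hug 1996), balls maximise the ratio of affine surface area to $\mathrm{vol}^{(d-1)/(d+1)}$. Therefore
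$$a\le(2di/n)^{(d-1)/(d+1)}\le2d\,n^{2/(d+1)}\,\frac in.$$
Summing over the observations in $E$ proves the inequality.

For the last assertion, let $E$ be the union of the balls with centres $t(h_n,e)e$ and radii $\xi t(h_n,e)$, for $e\in K$. By (A), $P(E)=O(h_n)$. Taking expectations in the inequality completes the proof. ∎

## 5 Conclusion

For power tails of index $\alpha>1$ and well-spread rays, the extreme center-outward contours have explicit limit laws on both sides of the transition $n_S=n_R^{(d-1)/2}$. The design of the grid, which does not affect consistency at fixed levels, decides which law appears. At tail levels below $n^{-2/(d+1)}$ by a power, the semi-discrete estimator and grids with i.i.d. directions are inconsistent. Balanced grids remain consistent whenever the rank of the contour diverges.

Our limit laws describe the distribution across rays, and Theorem 3.2 makes no claim about a single prescribed ray. We have not treated the transition window, indices $\alpha\le1$, non-constant slowly varying factors, or light tails.

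## References

Theorem numbers for Savin (2013, 2014) and Savin and Zhang (2020) follow the arXiv versions.

- Avella-Medina, M. and González-Sanz, A. (2024). On the breakdown point of transport-based quantiles. arXiv:2410.16554.
- Beirlant, J., Buitendag, S., del Barrio, E., Hallin, M. and Kamper, F. (2020). Center-outward quantiles and the measurement of multivariate risk. *Insurance Math. Econom.* 95.
- Caffarelli, L. and Li, Y. Y. (2003). An extension to a theorem of Jörgens, Calabi, and Pogorelov. *Comm. Pure Appl. Math.* 56.
- Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45.
- de Valk, C. and Segers, J. (2018). Tails of optimal transport plans for regularly varying probability measures. arXiv:1811.12061.
- Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms* 13.
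- Ghosal, P. and Sen, B. (2022). Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing. *Ann. Statist.* 50.
- Goldman, M., Huesmann, M. and Otto, F. (2021). Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.* 74.
- Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49.
- Hug, D. (1996). Contributions to affine surface area. *Manuscripta Math.* 91.
- Li, Y., Long, P. M. and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62.
- Lutwak, E. (1991). Extended affine surface area. *Adv. Math.* 85.
- McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80.
- Paindaveine, D. and Passeggeri, R. (2024). On the robustness of semi-discrete optimal transport. arXiv:2410.19596.
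- Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.* 13.
- Reber, A., Sabourin, A., Segers, J. and de Valk, C. (2026). Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation. arXiv:2605.10491.
- Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.
- Savin, O. (2007). Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* 32.
- Savin, O. (2013). Pointwise $C^{2,\alpha}$ estimates at the boundary for the Monge–Ampère equation. *J. Amer. Math. Soc.* 26. arXiv:1101.5436.
- Savin, O. (2014). A localization theorem and boundary regularity for a class of degenerate Monge–Ampère equations. *J. Differential Equations* 256. arXiv:1303.2897.
- Savin, O. and Zhang, Q. (2020). Boundary regularity for Monge–Ampère equations with unbounded right hand side. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* arXiv:1803.10304.
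- Singha, S., Kratz, M. and Vadlamani, S. (2023). Extremal behaviour and convergence rates for sample-based geometric quantiles and half space depths. arXiv:2306.10789.
- Singha, S., Kratz, M. and Vadlamani, S. (2025). Discriminating tail behavior using halfspace depths: population and empirical perspectives. arXiv:2506.01126.
- Singha, S., Kratz, M. and Vadlamani, S. (2026). Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347.
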